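# Queuing with Retained State: A Sharp Memory Threshold for Preemptive Scheduling in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A paused inference request can keep its cache in fast memory, or give it up and pay to have it restored. Ni and Tripathi analyzed the second option in a single-server queue and left retention as future work. We study the joint choice of schedule and evictions, with Poisson arrivals, unknown job sizes of finite variance, and footprints that grow at most linearly. In heavy traffic, with memory capacity equal to $\chi$ times the mean workload, there is a critical value
$$\chi^*=\eta^*\ln(1+\gamma\eta^*)\in[0,\infty].$$
Here $\gamma$ is the restoration cost per unit of memory, and $\eta^*$ is the least memory per unit of remaining work held by very long jobs. Below $\chi^*$, no policy improves on the mean response time of FCFS by more than a constant factor. At or above it, the improvement is unbounded. For linear footprints and regularly varying sizes with tail index $\alpha>2$, every $\chi>\chi^*$ admits a policy within a constant factor of SRPT with known sizes and unlimited memory. For the Pareto and Lomax distributions in this class, we also find the exact asymptotic optimum below the threshold.

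## 1 Introduction

A transformer that generates a response builds up a Key-Value (KV) cache, and the length of the response is not known in advance. With unknown sizes, a scheduler protects short jobs by pausing those that have already run for a long time. These are also the jobs with the largest caches.

The state of a paused job must be put somewhere. Retaining it uses memory. Evicting it creates restoration work, for which a heavily loaded server has little time to spare. The benefit of preemption is thus limited by two resources at once.

Ni and Tripathi [1] introduced the $M/G^g/1_\beta^C$ queue to model growing footprints and costly preemption. They assume that only the running job occupies memory, and they compute the mean response time of their Multi-Level-Priority-Threshold (MLPT) policy. They propose allowing preempted jobs to retain their state as a next step. We take that step and ask how much memory a server needs to obtain the benefit that classical theory promises for preemption.

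### 1.1 Contributions

Let $\rho$ be the load, and let $\tau=\Theta(1/(1-\rho))$ be the heavy-traffic mean response time of first-come-first-served (FCFS). We let $\rho\to1$ with capacity $C\sim\chi\tau$. Sizes have finite variance and footprints grow at most linearly. Write $T^*$ for the optimal mean response time over all policies that do not see sizes.

1. **Critical capacity.** We have $T^*=o(\tau)$ if and only if $\chi\ge\chi^*$ (Theorem 9).
2. **Exact optimum.** For Pareto and Lomax sizes with index $\alpha>2$ and footprint equal to attained service,
$$\frac{T^*}{\tau}\to\frac{e^d-1-d}{\gamma(\alpha-1)},\qquad d=\Big(\ln\big(1+\gamma(\alpha-1)\big)-\frac{\chi}{\alpha-1}\Big)^+ .$$
Two priority levels suffice to attain this limit (Theorem 9).
3. **A jump in the growth exponent.** For regularly varying sizes with index $\alpha>2$ and asymptotically linear footprints, $T^*$ has order $(1-\rho)^{-1}$ below the threshold. Strictly above it, $T^*$ is within a constant factor of shortest-remaining-processing-time (SRPT) with unlimited memory, and so equals $(1-\rho)^{-(\alpha-2)/(\alpha-1)+o(1)}$ (Theorem 11).

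When $\eta^*>0$, both retention and eviction are necessary for an unbounded gain (Remark 1). For log-normal sizes, which are used in [1], the threshold is infinite, and we determine how the gain grows with $\chi$ (Corollary 12).

### 1.2 Related Work

**LLM Serving Systems.** vLLM [2] swaps or recomputes the caches of preempted requests. FastServe [3] combines a multilevel feedback queue [4] with cache swapping. Our policies belong to this family: they are MLPT with a memory quota for each level.

**Queuing Analysis.** With free preemption and unknown sizes, the Gittins policy is optimal [5]. For power-law sizes it has the heavy-traffic order of SRPT [6, 7]. Scully [8] posed the problem of optimal scheduling with preemption overhead. Particular policies with overhead have been analyzed, including SRPT [9], checkpointed policies [10] and class priorities [11]. These models have no memory capacity.

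Our test functions come from Brownian motion between two barriers [12, 13], which also governs admission control with finite buffers [14]. We apply them through the drift method [15]. We count jobs through truncated workloads, as is usual in the analysis of priority policies (see, e.g., [7]).

**Theoretical Modeling for LLM Inference.** Mitzenmacher and Shahout [16] identify the memory held by preempted requests as a challenge for queuing theory. Shahout et al. [17] analyze one policy that limits preemption for this reason. Other work on KV-cache constraints treats stability [18], fluid optimality with known lengths [19], and competitive ratios with unknown lengths [20]. To our knowledge, no earlier work determines a critical capacity for mean response time.

## 2 System Model

We use the model of [1] without its Assumption 1, so paused jobs may stay in memory. Jobs arrive at an initially empty queue as a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $L>0$, with tail $\bar F$ and $\mathbb E[L^2]<\infty$. The *age* of a job is its attained service, and a job of age zero is *fresh*. Whenever $\bar F(a)>0$, let
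$$m(a)=\mathbb E[L-a\mid L>a].$$

### 2.1 Memory Footprint and Slowdowns

A job of age $a$ has state of size $g(a)$. The function $g$ is nondecreasing, with $g(0)=0$ and $0<g(a)\le g_1(1+a)$ for $a>0$. An amount $v_i\le g(a_i)$ of the state of job $i$ is resident, and $M(t)=\sum_i v_i(t)$ is the memory in use. The server works at rate $1$ when $M(t)<C$ and at rate $\beta\in(0,1)$ otherwise.

### 2.2 Preemption and Restoration Cost

A job can be served only when all its state is resident, and newly generated state is resident. The scheduler may instantly evict any amount of state, finitely often in bounded time. Restoring one unit of state takes $\gamma>0$ units of server work.

A policy may divide the server's effort arbitrarily among service, restoration and idling. It may randomize and use the whole observed history $\mathcal H$, but it does not see sizes. The history reveals only that the size of an unfinished job exceeds its age. Hence, at any stopping time:

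> **(I)** Given $\mathcal H$, the sizes of the jobs present are independent, and a job of age $a$ has the law of $L$ given $L>a$.

For a process $Y$, write $\langle Y\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E[Y(s)]\,ds$. Let $N(t)$ be the number of jobs present. Following Little's law, the mean response time of a policy is $T=\langle N\rangle/\lambda$. Its infimum over policies is $T^*$.

### 2.3 The Heavy-Traffic Regime

Put
$$\varepsilon=1-\lambda\mathbb E[L],\qquad w=\frac{\mathbb E[L^2]}{2\mathbb E[L]},\qquad \tau=\frac w\varepsilon .$$
We fix the law of $L$, $g$, $\beta$ and $\gamma$, and let
$$\varepsilon\to0,\qquad C/\tau\to\chi\in(0,\infty).$$
Time averages are taken before this limit. By the Pollaczek–Khinchine formula, FCFS has $T\sim\tau$. The letter $K$ denotes positive constants that do not depend on $\varepsilon$ or $t$ and may change between occurrences.

**Lemma 1 (Drift expansion).** Let $\varphi$ be bounded on $[0,\infty)$ with a bounded Lipschitz derivative, and define $f$ by $f(0)=0$ and $f'(x)=\varphi(x/\tau)$. Let $L'$ be a function of $L$ with $0\le L'\le L/\beta$ and $L'=L$ whenever $L\le c\tau$, for a fixed $c>0$. Then $\lambda\mathbb E[L']=1-\varepsilon+o(\varepsilon)$ and, uniformly in $x\ge0$,
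$$\lambda\mathbb E[f(x+L')-f(x)]-f'(x)=\varepsilon\,(\varphi'-\varphi)(x/\tau)+o(\varepsilon).$$

*Proof.* We have $\mathbb E|L'-L|\le\mathbb E[L^2;L>c\tau]/(\beta c\tau)=o(\varepsilon)$ and $\lambda\mathbb E[L'^2]/2\to w$. The second-order Taylor expansion of $f$ has remainder at most $K\tau^{-1}L^2\min\{1,L/\tau\}$. Its mean is $o(\varepsilon)$ by dominated convergence. ∎

## 3 The Response Time Limit of a Memory-Constrained Queue

In this section we bound the performance of every policy. Let $\eta,u\in(0,\infty)$ satisfy
$$m(a)\le u+g(a)/\eta\quad\text{for all }a. \tag{1}$$
Thus a job must carry $\eta$ units of state for each unit of expected work beyond $u$. Define
$$\Phi(\chi,\eta)=\frac{e^d-1-d}{\gamma\eta},\qquad d=\big(\ln(1+\gamma\eta)-\chi/\eta\big)^+ .$$

Let $V(t)$ be the total state evicted by time $t$, and let $I(t)$ be the time spent with $M\ge C$. Let $U(t)$ be the sum of $L_i+\gamma g(L_i)$ over the jobs present.

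**Lemma 2 (Capacity budget).** If $\langle N\rangle<\infty$, there are times $t_n\to\infty$ with $\mathbb E[U(t_n)]=o(t_n)$ and
$$\gamma\,\mathbb E[V(t_n)]+(1-\beta)\,\mathbb E[I(t_n)]\le\varepsilon t_n+o(t_n).$$

*Proof.* Choose $t_n$ with $\mathbb E[N(t_n)]\le\langle N\rangle+1$. With $\hat L=L+\gamma g(L)$, we have $\mathbb E[U(t)]\le x\,\mathbb E[N(t)]+\lambda t\,\mathbb E[\hat L;\hat L>x]$ for every $x$. This gives the first claim.

The work created by time $t$ has mean $(1-\varepsilon)t+\gamma\mathbb E[V(t)]$. At most $t-(1-\beta)I(t)$ of it has been done, and at most $U(t)$ remains. ∎

We next discount the work of a job according to how much of its state has been evicted.

**Lemma 3 (Weighted workload).** Assume (1) and fix $\xi>0$. Under any policy there is a process $X$ with $0\le X\le U$ and the following properties.

(a) An arrival of size $L$ raises $X$ by $\min\{L,\xi\tau\}$. Otherwise $X$ decreases at rate at most $1$, except for downward jumps whose expected total by time $t$ is at most $\mathbb E[V(t)]/\eta$.

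(b) On the event $\{M<C\}$,
$$\mathbb E[(X-C/\eta)^+\mid\mathcal H]\le uN+\sqrt{\xi\tau\,(uN+C/\eta)}.$$

*Proof.* Give each job a weight $q_i$, initially $1$. After each eviction from job $i$, replace $q_i$ by $\min\{q_i,(u+v_i/\eta)/m(a_i)\}$. Then at all times
$$q_i\,m(a_i)\le u+v_i/\eta. \tag{2}$$
For a fully resident job this follows from (1). For any other job, the age has not changed since its last eviction and $v_i$ has not decreased.

Let $R_i=(\min\{L_i,\xi\tau\}-a_i)^+$ and $X=\sum_iq_iR_i$. By (2), evicting an amount $z$ lowers $q_i$ by at most $z/(\eta\, m(a_i))$. Since $\mathbb E[R_i\mid\mathcal H]\le m(a_i)$, the expected jump of $X$ is at most $z/\eta$. This proves (a).

Summing (2) gives $\mathbb E[X\mid\mathcal H]\le uN+M/\eta$. By (I), the terms $q_iR_i\in[0,\xi\tau]$ are conditionally independent, so $\operatorname{Var}(X\mid\mathcal H)\le\xi\tau\,\mathbb E[X\mid\mathcal H]$. This proves (b). ∎

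**Theorem 4 (Lower bound for all policies).** If (1) holds, then
$$\liminf_{\varepsilon\to0}\frac{T^*}{\tau}\ge\frac{m(0)}{u}\,\Phi(\chi,\eta).$$

*Proof.* It suffices to consider sequences of policies with $\langle N\rangle=O(\tau)$. Put $\kappa=\gamma\eta$, $b=\ln(1+\kappa)$ and $y=\chi/\eta$. We may assume $d=b-y>0$. Define
$$\varphi(0)=0,\qquad \varphi'(z)=e^z\big(e^{-\max\{z,y\}}-e^{-b}\big)^+ .$$
Let $\Lambda=e^{-y}-e^{-b}$ and $\psi(z)=\min\{(z-y)^+,d\}$. Differentiating on $(0,y)$, $(y,b)$ and $(b,\infty)$ shows that
$$\varphi'-\varphi=\Lambda-\psi,\qquad 0\le\varphi\le d-\Lambda .$$

With $f$ as in Lemma 1, that lemma and Lemma 3(a) give
$$\mathbb E[f(X(t))]\ge\varepsilon\int_0^t\big(\Lambda-\mathbb E[\psi(X(s)/\tau)]-o(1)\big)\,ds-\frac{d-\Lambda}{\eta}\,\mathbb E[V(t)].$$
The left side is at most $(d-\Lambda)\mathbb E[U(t)]$. Divide by $\varepsilon t$ and let $t\to\infty$ along the times of Lemma 2. Along these times, the limit inferior of the time average of $\mathbb E[\psi(X/\tau)]$ is at least
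$$\Lambda-\frac{d-\Lambda}{\kappa}-o(1)=\Phi(\chi,\eta)-o(1).$$

Times with $M\ge C$ contribute at most $d\varepsilon/(1-\beta)$ to this average, by Lemma 2. At all other times we use Lemma 3(b), $C/(\eta\tau)\to y$ and Jensen's inequality. We obtain
$$\Phi(\chi,\eta)\le u\langle N\rangle/\tau+K\sqrt\xi+o(1),$$
with $K$ independent of $\xi$. Let $\varepsilon\to0$ and then $\xi\to0$, and use $1/\lambda\to m(0)$. ∎

**Remark 1.** Suppose (1) holds. If only one job is resident at a time, as under MLPT, then $\mathbb E[X\mid\mathcal H]\le uN+\xi\tau$. The proof then applies with $y=0$ and gives $\liminf T/\tau\ge m(0)\Phi(0,\eta)/u$.

A policy that never evicts performs identically for every $\gamma$. Letting $\gamma\to\infty$ gives $\liminf T/\tau\ge m(0)e^{-\chi/\eta}/u$. For each fixed $\chi$, both kinds of policy therefore gain at most a constant factor over FCFS.

## 4 Scheduling Design

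### 4.1 Motivation from Barrier Control

The following heuristic suggests the policy and is not used in the proofs. Measured in units of $\tau$, the work of the jobs that have not been evicted resembles a reflected Brownian motion. Keeping it below $b$ requires evicting work at rate $\varepsilon/(e^b-1)$ [12].

Suppose old jobs hold $\eta$ units of state per unit of remaining work. Each evicted unit of work then costs $\gamma\eta$ to restore. The spare capacity is $\varepsilon$, so stability requires $b>\ln(1+\gamma\eta)$. Storing work $b\tau$ in old jobs takes memory $\eta b\tau$. With less memory, the excess must wait as a long queue of fresh jobs.

### 4.2 The Multi-Level Retention Policy

A Multi-Level Retention (MLR) policy has thresholds $0=x_0<x_1<\dots<x_k<x_{k+1}=\infty$ and quotas $n_1,\dots,n_k$. It has one more parameter $n_0$, which is zero unless $k=1$. Level $j$ contains the jobs with age in $[x_j,x_{j+1})$.

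> **Algorithm 1 (MLR).**
> 1. When free, the server selects a job from the nonempty level of smallest index. It takes retained jobs before evicted ones and otherwise follows FCFS.
> 2. It restores the job if necessary and serves it until it finishes or reaches the next threshold. This uninterrupted period is a *turn*.
> 3. A job that reaches $x_j$ is retained if fewer than $n_j$ retained jobs are waiting in level $j$.
> 4. Otherwise, if fewer than $n_0$ fresh jobs are waiting, the job begins its next turn at once. If not, it is evicted in full.

Our parameters will satisfy $x_k=o(\tau)$ and $\sum_{j\ge1}n_jg(x_j)\le(1-\xi)C$ for a fixed $\xi>0$. For small $\varepsilon$, the server then runs at full speed while the running job has age at most $\ell=\xi C/(2g_1)$. Beyond that age, the policy deliberately serves the job at rate $\beta$. The service times are therefore i.i.d. copies of
$$S=L+(1/\beta-1)(L-\ell)^+,$$
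and Lemma 1 applies with $L'=S$.

We write
$$S_j=\min\{S,x_{j+1}\},\qquad \delta_j=1-\lambda\mathbb E[S_j],\qquad c_j=\gamma g(x_j).$$
Let $Q_j$ have the law of $S_j-x_j$ given $L>x_j$, and let $\mu_j=\mathbb E[Q_j]$. Then $\delta_k\sim\varepsilon$ and $\mu_k\ge m(x_k)$.

Using the true sizes, define $W_j$ as the sum of:

- the remaining time of the current turn;
- the restoration owed to waiting jobs in levels $0,\dots,j$;
- the service that the jobs now present will receive in future turns at levels $0,\dots,j$.

Define $X_j$ in the same way, but omit the evicted jobs waiting in level $j$. Then $X_j\le W_j\le W_{j+1}$. If $N_j$ is the number of jobs waiting in level $j$, then (I) gives
$$\mu_j\langle N_j\rangle\le\langle W_j\rangle. \tag{3}$$

These workloads change in three ways.

- **Arrivals and service.** An arrival adds $S_j$ to $W_j$ and $X_j$. Both decrease at rate $1$ while the server is busy and are zero while it is idle.
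- **Evictions.** An eviction at level $i$ adds $c_i$ to $W_j$ for $j\ge i$ and to $X_j$ for $j>i$. It subtracts from $X_i$ the evicted job's level-$i$ service, which is a copy of $Q_i$.
- **Starts of turns.** Starting a level-$i$ turn of length $D$ does not change $W_j$ for $j\ge i$ or $X_j$ for $j>i$. The other workloads are unchanged or jump from $0$ to $D$. (When $n_0>0$, we use and claim this only for $W_1$ and $X_1$.)

By the *drift* of a process we mean its expected rate of change due to arrivals and service, given the true sizes of the jobs present. The drift of $Z^2$ is $2Z$ times the drift of $Z$, plus $\lambda$ times the second moment of the jump of $Z$ at an arrival. For fixed $\varepsilon$, each process $Z$ below has total variation on $[0,t]$ at most a constant times the sum of $1+S$ over arrivals by time $t$. All the expectations we take are therefore finite.

The next lemma handles evictions.

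**Lemma 5.** Let $Z$ and $Y$ be square-integrable nondecreasing functions of independent random variables, with $\mathbb E[Y^2]\le2\,\mathbb E[Y]\,\mathbb E[Z]$. If $0\le Z'\le Z-Y$, then $\mathbb E[Z'^2]\le\mathbb E[Z^2]$.

*Proof.* Expand $\mathbb E[(Z-Y)^2]$ and use Harris's inequality $\mathbb E[ZY]\ge\mathbb E[Z]\,\mathbb E[Y]$ [21]. ∎

We also need a function that accounts for future evictions at the last level. Given $b$ and $\kappa<e^b-1$, fix $B>\kappa$ and $\omega>1/(e^b-1)$ with $B\omega<1$. Mollify $z\mapsto\min\{1,\omega(e^{z-z_0}-1)^+\}$ for a small $z_0>0$. This gives a smooth nondecreasing $\varphi_0$ that vanishes near $0$, equals $1$ on $[b_-,\infty)$ for some $b_-<b$, and satisfies $\varphi_0'-\varphi_0\le\omega$.

Set $b_k=b_-\tau$, $h_k(0)=0$ and $h_k'(x)=\varphi_0(x/\tau)$. By Lemma 1,
$$\text{the drift of }h_k(X_k)\text{ is at most }(\omega+o(1))\,\varepsilon. \tag{4}$$

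### 4.3 Mean Response Time with Two Levels

Fix $\theta>0$ with $\bar F(\theta)>0$, and put $\eta_\theta=g(\theta)/m(\theta)$ and $\kappa=\gamma\eta_\theta$. Fix $y$ and $b$ with
$$0\le y\le b,\qquad y\eta_\theta<\chi,\qquad b>\ln(1+\kappa). \tag{5}$$
Consider MLR with
$$k=1,\qquad x_1=\theta,\qquad n_1=\lfloor y\tau/m(\theta)\rfloor,\qquad n_0=\lfloor(b-y)\tau/m(0)\rfloor .$$
The memory condition of Section 4.2 holds because $y\eta_\theta<\chi$.

**Lemma 6 (Total workload).** For each small $\varepsilon$ we have $\mathbb E[W_1(t)]=O(\sqrt t)$. Moreover,
$$\limsup_{\varepsilon\to0}\frac{\langle W_1\rangle}{\tau}\le\frac{(1+\kappa)^2}{1-\kappa/(e^b-1)}.$$

*Proof.* The function $h_1$ vanishes on an interval $[0,\underline b]$ with $\underline b=\Theta(\tau)$. Assign each job the charge $\zeta(S)=2BS\,\mathbf 1\{S>\underline b/2\}$. Finite variance gives $\mathbb E[\zeta]=o(\varepsilon)$ and $\mathbb E[\zeta^2]=o(1)$. Let $\Sigma$ be the total charge of the jobs present whose last-level turn has not begun, and set
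$$Z=W_1+Bh_1(X_1)+\Sigma .$$

*Starts of turns.* The start of a turn changes $X_1$ only if the job was evicted. In that case $X_1$ jumps from $0$ to $D\le S+c_1$. Since $c_1\le\underline b/2$, we have $Bh_1(D)\le BD\,\mathbf 1\{D>\underline b\}\le\zeta(S)$. The charge leaves $\Sigma$ at this moment, so $Z$ does not increase.

*Evictions.* Let $Q$ be the remaining service of the evicted job, and let $X'$ be the new value of $X_1$. Then $Z$ falls by at least
$$Y=BQ\,\mathbf 1\{X'\ge b_1\}-c_1.$$
Given $\mathcal H$, the variable $X'$ is independent of $Q$. It dominates a sum of $n_1$ copies of $Q_1$ and $n_0$ copies of $S$, all independent. This sum has mean $(b+o(1))\tau$ and variance $O(\tau)$, so $\mathbb P(X'\ge b_1\mid\mathcal H)\to1$ uniformly.

Since $B\mu_1\ge Bm(\theta)>c_1$, it follows that $\mathbb E[Y\mid\mathcal H]\ge1/K$. Also $\mathbb E[Y^2\mid\mathcal H]\le K$ and $\mathbb E[Z\mid\mathcal H]\ge b_1$. Both $Z$ and $Y$ are nondecreasing in the hidden sizes. By (I) and Lemma 5, an eviction does not increase $Z^2$ in conditional mean.

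*Arrivals and service.* By (4), $Z$ has drift at most $-(1-B\omega-o(1))\varepsilon$ while the server is busy. When the server is idle, $Z=0$. An arrival raises $Z$ by at most $(1+B)S+\zeta(S)$. Hence
$$\mathbb E[Z(t)^2]+2(1-B\omega-o(1))\,\varepsilon\int_0^t\mathbb E[Z(s)]\,ds\le\big(2w(1+B)^2+o(1)\big)t .$$
Use $W_1\le Z$, and finally let $B\downarrow\kappa$ and $\omega\downarrow1/(e^b-1)$. ∎

Define
$$\Psi(y,b)=\frac{\int_0^b(z-y)^+e^{-z}\,dz}{\int_0^be^{-z}\,dz}=\frac{e^{b-y}-1-(b-y)}{e^b-1}.$$

**Lemma 7 (Fresh jobs).** $\limsup_{\varepsilon\to0}m(0)\langle N_0\rangle/\tau\le\Psi(y,b)$.

*Proof.* Call level 1 *full* when $n_1$ retained jobs wait there. Let $J=(N_0-n_0)^+$ when it is full, and $J=N_0$ otherwise.

*Step 1: $\langle J\rangle=O(1)$.* Let $J_i$ be the value of $J$ just after turn $i$ begins, and let $A_i$ be the number of arrivals during that turn. Every level-1 turn has $J_i=0$, and level 1 ceases to be full only when $N_0=0$. Thus $J_{i+1}\le(J_i+A_i-1)^+$, and
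$$\mathbb E[J_{i+1}^2-J_i^2\mid\mathcal H]\le-2\delta_0J_i+K .$$
Here $\delta_0\ge\lambda\mathbb E[(L-\theta)^+]$ is bounded away from zero. Each job has at most two turns, so summing over the turns begun by time $t$ gives $\mathbb E[\sum_iJ_i]\le Kt$. The integral of $J$ over turn $i$ has conditional mean at most $\theta J_i+K$. This proves the step.

*Step 2: $\langle(X_1/\tau-b)^+\rangle\to0$.* Split $X_1$ into three parts.

- The running job contributes at most $\lambda\mathbb E[(S+c_1)^2]=O(1)$ on time average.
- Fresh jobs beyond the first $n_0$ contribute at most $\mathbb E[S]\langle J\rangle=O(1)$.
- The rest is conditionally dominated by a sum of $n_1$ copies of $Q_1$ and $n_0$ copies of $S$. This sum has mean $(b+o(1))\tau$ and variance $O(\tau)$.

*Step 3: a test function.* Take $b'>b$ and $\Lambda=\Psi(y,b')$. The function
$$z\mapsto e^z\int_0^ze^{-s}\big(\Lambda-(s-y)^+\big)\,ds$$
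is nonnegative on $[0,b']$. Multiply it by a smooth nonnegative cutoff that equals $1$ on $[0,(b+b')/2]$ and vanishes beyond $b'$. The resulting $\varphi\ge0$ satisfies $\varphi(0)=0$ and
$$(\varphi'-\varphi)(z)\le\Lambda-(z-y)^++K(z-b)^+\qquad(z\ge0).$$

Let $f$ be as in Lemma 1. Evictions do not increase $f(X_1)$. Starting the turn of an evicted job raises it by $f(D)\le KD^2/\tau$, which has conditional mean $O(\varepsilon)$.

By work balance, the expected number of evictions by time $t$ is at most $(\varepsilon t+\mathbb E[W_1(t)])/c_1$. By Lemma 6, these starts therefore contribute $O(\varepsilon^2)$ per unit time. Since $f\ge0$, Lemma 1 and Step 2 give
$$\langle(X_1/\tau-y)^+\rangle\le\Lambda+o(1).$$

*Step 4.* When level 1 is full, $\mathbb E[X_1\mid\mathcal H]\ge m(0)N_0+y\tau-m(\theta)$. When it is not full, $N_0=J$. Jensen's inequality and Step 1 yield $m(0)\langle N_0\rangle\le\langle(X_1-y\tau)^+\rangle+O(1)$. Now let $b'\downarrow b$. ∎

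Since $N\le1+N_0+N_1$, the two lemmas and (3) give the following bound.

**Corollary 8.** Under (5), the two-level MLR policy satisfies
$$\limsup_{\varepsilon\to0}\frac T\tau\le\Psi(y,b)+\frac{m(0)}{m(\theta)}\cdot\frac{(1+\kappa)^2}{1-\kappa/(e^b-1)} .$$

### 4.4 Finding the Critical Capacity

With $\inf\emptyset=\infty$, define
$$\eta^*=\lim_{x\to\infty}\ \inf\Big\{\frac{g(a)}{m(a)}:m(a)\ge x\Big\},\qquad \chi^*=\eta^*\ln(1+\gamma\eta^*).$$

**Theorem 9 (Critical capacity and exact optimum).** In the model and regime of Section 2:

(a) If $\chi<\chi^*$, then $\liminf T^*/\tau>0$.

(b) If $\chi\ge\chi^*$, then $T^*/\tau\to0$.

(c) If $0<\eta^*<\infty$ and $m(a)\le m(0)+g(a)/\eta^*$ for all $a$, then $T^*/\tau\to\Phi(\chi,\eta^*)$.

The limits in (b) and (c) also hold when the infimum is restricted to two-level MLR policies.

*Proof.* For (a), choose a finite $\eta<\eta^*$ with $\chi<\eta\ln(1+\gamma\eta)$. By the definition of $\eta^*$, there is $u$ such that $m(a)\ge u$ implies $g(a)\ge\eta\, m(a)$. Then (1) holds and $\Phi(\chi,\eta)>0$, so Theorem 4 applies.

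For the upper bounds, $\eta^*$ is finite. Choose ages $\theta$ along which $m(\theta)\to\infty$ and $\eta_\theta\to\eta^*$. Corollary 8 then gives $\limsup T^*/\tau\le\Psi(y,b)$ whenever $0\le y\le b$, $y\eta^*<\chi$ and $b>\ln(1+\gamma\eta^*)$.

If $\eta^*=0$, take $y=b=1$. Otherwise let $b\downarrow\ln(1+\gamma\eta^*)$ and $y\uparrow\min\{\chi/\eta^*,\ln(1+\gamma\eta^*)\}$. This gives $\limsup T^*/\tau\le\Phi(\chi,\eta^*)$, which proves (b). Theorem 4 with $u=m(0)$ completes (c). ∎

### 4.5 Mean Response Time with Many Levels

Now assume that $\bar F$ is regularly varying with index $-\alpha$, where $\alpha>2$, and that $g(a)/a\to1$. Another slope for $g$ only changes the unit of memory.

By Karamata's theorem [22], $m(a)\sim a/(\alpha-1)$ and $\mathbb E[(L-a)^2\mid L>a]=O(a^2)$. Also, $\pi(x)=\mathbb E[(L-x)^+]$ is regularly varying with index $1-\alpha$. In particular, $\eta^*=\alpha-1$. Define $a_\varepsilon$ by $\pi(a_\varepsilon)=\varepsilon$, so that $a_\varepsilon=\varepsilon^{-1/(\alpha-1)+o(1)}$.

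**Parameters.** Suppose $\chi>\chi^*$, and put $\kappa=\gamma(\alpha-1)$. Choose $\xi>0$ such that
$$b:=\frac{(1-2\xi)\chi}{\alpha-1}>\ln(1+\kappa).$$
Take $B$, $\omega$, $h_k$ and $b_k$ as in Section 4.2, and set $\Gamma=\max\{2,\,2^{\alpha+4}\gamma(3+B)\}$. We choose three more constants, in this order.

1. A ratio $r\ge4\Gamma$ with $r^{\alpha-2}>2$, large enough for (9) below.
2. An age $x_*\ge1$ such that every $x\ge x_*$ satisfies $g(x)\le2x$, $\bar F(2x)\ge2^{-\alpha-1}\bar F(x)$ and $\pi(x)\ge2r\,\pi(rx)$.
3. A large $G$, specified in the proof of Lemma 10.

From here on, $K$ does not depend on $G$ or on the level, and $\varepsilon$ is small given all these choices.

Define $\theta$ by $\pi(\theta)=G\varepsilon$, so that $\theta=\Theta(a_\varepsilon)$. Let $x_j=\theta r^{j-k}$ for $1\le j\le k$, with $k$ chosen so that $x_*\le x_1<rx_*$. The quotas are
$$n_k=\Big\lfloor\frac{(1-2\xi)C}{g(\theta)}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{\xi\,2^{j-k}C}{g(x_j)}\Big\rfloor\quad(1\le j<k).$$
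They use at most $(1-\xi)C$ memory in total.

**Auxiliary estimates.** Put $B_k=B$. For $1\le j<k$, put
$$B_j=\Gamma^{k-j},\qquad b_j=n_j\mu_j/2,\qquad h_j(0)=0,\qquad h_j'(x)=\big(\min\{1,(2x/b_j-1)^+\}\big)^2 .$$
For these $j$, the choice of $x_*$ gives
$$\mu_j\ge2^{-\alpha-1}x_j,\qquad b_j\ge2^{j-k}\tau/K,\qquad \delta_j=\varepsilon+\lambda\pi(x_{j+1})\ge\lambda G\varepsilon(2r)^{k-j-1}. \tag{6}$$
Since $c_j\le2\gamma x_j$ and $1+\sum_{i>j}B_i\le(3+B)\Gamma^{k-j-1}$, we have
$$B_j\mu_j\ge4c_j\Big(1+\sum_{i>j}B_i\Big). \tag{7}$$
From (6) and $r\ge4\Gamma$,
$$\delta_jb_j\ge\frac GK\,2^{k-j}B_j,\qquad \sum_{j=1}^{k-1}\frac{B_j}{\delta_jb_j^2}\le\frac{K\varepsilon}{G}. \tag{8}$$

Let $\nu=\ln\Gamma/\ln r$. Since $r^{k-1}\le\theta\le1/\varepsilon$, we have $2^k\le\Gamma^k\le K\varepsilon^{-\nu}$. Hence $\hat B:=\sum_{j=1}^kB_j\le K\varepsilon^{-\nu}$, and all the $h_j$ vanish on an interval $[0,\underline b]$ with $\underline b\ge\varepsilon^{\nu-1}/K$.

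Redefine the charge as $\zeta(S)=2\hat BS\,\mathbf 1\{S>\underline b/2\}$. For fixed $\alpha'\in(2,\alpha)$ we have $\mathbb E[L^{\alpha'}]<\infty$, so $\mathbb E[\zeta]\le K\hat B\,\underline b^{\,1-\alpha'}$ and $\mathbb E[\zeta^2]\le K\hat B^2\,\underline b^{\,2-\alpha'}$. Taking $r$ large makes $\nu$ small, and then
$$\hat B\theta=o(\underline b),\qquad \mathbb E[\zeta]=o(\varepsilon),\qquad \mathbb E[\zeta^2]=o(1). \tag{9}$$

**Lemma 10 (Workload of each level).** If $G$ is large enough, then $\langle W_p\rangle\le K/\delta_p$ for all $0\le p\le k$.

*Proof.* Define $\Sigma$ as in Lemma 6, using the new charge, and set
$$Z=W_p+\sum_{j=1}^pB_jh_j(X_j)+\mathbf 1\{p=k\}\,\Sigma .$$

*Starts of turns.* A turn at a level below $k$ has length at most $(1+2\gamma)\theta\le\underline b$, so its start changes no $h_j(X_j)$. The start of a level-$k$ turn raises $\sum_jB_jh_j(X_j)$ by at most $\hat BD\,\mathbf 1\{D>\underline b\}\le\zeta(S)$. Thus starting a turn at a level $i\le p$ does not increase $Z$.

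A turn at a level $i>p$ starts when $Z=0$, and it raises $Z$ to at most $D+\mathbf 1\{i=k\}\zeta(S)$. The turns of one job have total length at most $(1+4\gamma)S$. By (9), these starts add at most $Kt$ to $\mathbb E[Z(t)^2]$.

*Evictions.* Evictions at levels above $p$ do not change $Z$. At a level $i\le p$, let $Q$ be the evicted job's level-$i$ service and let $X'$ be the new value of $X_i$. Then $Z$ falls by at least
$$Y=B_iQ\,\mathbf 1\{X'\ge b_i\}-c_i\Big(1+\sum_{j>i}B_j\Big).$$
Given $\mathcal H$, the variable $X'$ is independent of $Q$ and dominates a sum of $n_i$ independent copies of $Q_i$. The mean of this sum is $2b_i$ for $i<k$, and at least $(b-o(1))\tau$ for $i=k$. In both cases $\mathbb E[Q_i^2]\le K\theta\mu_i$. Chebyshev's inequality gives $\mathbb P(X'<b_i\mid\mathcal H)\le K\theta/\underline b=o(1)$.

Use (7) when $i<k$, and $\limsup c_k/\mu_k\le\kappa<B$ when $i=k$. We obtain
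$$\mathbb E[Y\mid\mathcal H]\ge B_i\mu_i/K,\qquad \mathbb E[Y^2\mid\mathcal H]\le KB_i^2\theta\mu_i,\qquad \mathbb E[Z\mid\mathcal H]\ge\underline b .$$
By (9) and Lemma 5, evictions do not increase $Z^2$ in conditional mean.

*Arrivals and service.* For $j<k$, the function $\sqrt{h_j'}$ is $(2/b_j)$-Lipschitz, so
$$h_j(x+s)-h_j(x)\le s\Big(\sqrt{h_j'(x)}+2s/b_j\Big)^2. \tag{10}$$
Write $h_j'$ for $h_j'(X_j)$. We have $\mathbb E[S_j^3]\le Kx_{j+1}$ and $x_{j+1}\delta_j\le\varepsilon\theta+\lambda\mathbb E[L^2]\le K$. The drift of $h_j(X_j)$ is therefore at most
$$-\delta_jh_j'+\frac{K\sqrt{h_j'}}{b_j}+\frac{Kx_{j+1}}{b_j^2}\le-\frac{\delta_j}{2}h_j'+\frac{K}{\delta_jb_j^2}.$$

Let $\sum'$ denote summation over $1\le j\le\min\{p,k-1\}$. Combine the last bound with (4), (8), (9) and $\delta_p\ge(1-o(1))\varepsilon$. For large $G$, the drift of $Z$ while the server is busy is at most
$$-\tfrac12(1-B\omega)\,\delta_p-\tfrac12{\sum}'B_j\delta_jh_j' .$$

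By (9) and (10), an arrival raises $Z$ by at most $(2+B)S+\zeta(S)+2S\sum'B_jh_j'$. By Cauchy–Schwarz, the second moment of this jump is at most $K+K\sum'2^{k-j}B_j^2h_j'$. Since $Z=0$ when the server is idle, the drift of $Z^2$ is always at most
$$-(1-B\omega)\,\delta_pZ+K+{\sum}'B_jh_j'\,\big(K2^{k-j}B_j-\delta_jZ\big).$$
Whenever $h_j'>0$, we have $Z\ge X_j>b_j/2$. By (8), the last sum is nonpositive for large $G$.

Combining the three kinds of change gives $(1-B\omega)\,\delta_p\int_0^t\mathbb E[Z(s)]\,ds\le Kt$. The lemma follows since $W_p\le Z$. ∎

**Theorem 11 (SRPT order above the threshold).** Let $\bar F$ be regularly varying with index $-\alpha$, where $\alpha>2$, and let $g(a)/a\to1$. If
$$\chi>(\alpha-1)\ln\big(1+\gamma(\alpha-1)\big),$$
then the MLR policy above satisfies
$$T_{\rm SRPT}\le T^*\le T_{\rm MLR}=O(T_{\rm SRPT}),\qquad T_{\rm SRPT}=\Theta\Big(\frac1{\varepsilon a_\varepsilon}\Big).$$
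Here SRPT knows all sizes and has unlimited memory. The constants depend on the law of $L$ and on $g,\beta,\gamma,\chi$.

*Proof.* By (3) and Lemma 10,
$$\langle N\rangle\le1+K\sum_{p=0}^k\frac1{\mu_p\delta_p}.$$
The term $p=0$ is $O(1)$, since $x_*\le x_1<rx_*$. For $1\le p<k$, (6) gives $\mu_p\delta_p\ge2^{k-p}G\varepsilon\theta/(Kr)$. Finally, $\mu_k\delta_k\ge\varepsilon\theta/K$. Hence $T_{\rm MLR}=O(1/(\varepsilon a_\varepsilon))$.

SRPT with unlimited memory minimizes the number of jobs on every sample path [23], so $T_{\rm SRPT}\le T^*$. Its order is due to [6], and we include a short proof of the lower bound that we need.

The unfinished work of the jobs with $L\le a_\varepsilon$ is at least the workload of an $M/G/1$ queue fed only by those jobs. The latter has mean
$$\frac{\lambda\,\mathbb E[L^2;L\le a_\varepsilon]}{2\big(\varepsilon+\lambda\,\mathbb E[L;L>a_\varepsilon]\big)}=\Theta(1/\varepsilon),$$
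because $\mathbb E[L;L>a_\varepsilon]\sim\alpha\varepsilon$. Each such job holds at most $a_\varepsilon$ work. Therefore $T_{\rm SRPT}=\Omega(1/(\varepsilon a_\varepsilon))$. ∎

## 5 Examples

Throughout this section $g(a)=a$.

**Pareto and Lomax sizes.** Let $\alpha>2$. For the Lomax tail $(1+a/s)^{-\alpha}$ we have $m(a)=(s+a)/(\alpha-1)$. For the Pareto tail $\min\{1,(a/s)^{-\alpha}\}$ we have $m(a)=m(0)-a$ for $a\le s$ and $m(a)=a/(\alpha-1)$ for $a\ge s$. Both satisfy the hypothesis of Theorem 9(c) with $\eta^*=\alpha-1$, which gives the formula in Section 1.1.

For $\alpha=3$ and the cost $\gamma=0.1$ used in [1], the threshold is $\chi^*=2\ln1.2\approx0.365$. The formula gives the following values.

| $\chi$ | $\downarrow0$ | $0.1$ | $0.2$ | $0.3$ | $\ge\chi^*$ |
|---|---|---|---|---|---|
| $\lim T^*/\tau$ | $0.088$ | $0.046$ | $0.017$ | $0.0026$ | $0$ |

Below the threshold $T^*=\Theta(\varepsilon^{-1})$, and strictly above it $T^*=\Theta(\varepsilon^{-1/2})$.

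**Log-normal sizes.** If $\ln L$ is normal with variance $\sigma^2$, then $m(a)\sim\sigma^2a/\ln a$. Thus $\chi^*=\infty$, and the gain over FCFS is bounded for each $\chi$. It nevertheless grows almost exponentially with $\chi$.

**Corollary 12.** For log-normal sizes, both $\liminf_{\varepsilon\to0}T^*/\tau$ and $\limsup_{\varepsilon\to0}T^*/\tau$ equal
$$\exp\big(-(1+o(1))\,\sigma^2\chi/\ln\chi\big)\qquad\text{as }\chi\to\infty .$$

*Proof.* Fix $\xi\in(0,1)$ and let $\chi$ be large. For the lower bound, take $\eta=(1+\xi)\chi/\ln\chi$. Then $d\to\infty$, so $\Phi(\chi,\eta)\ge1/(\gamma\eta)$. We have $m(a)\le a/\eta$ when $\ln a\ge(1+\xi)\sigma^2\eta$, and $m(a)\le K(1+a)$ always. Hence (1) holds with $u=Ke^{(1+\xi)\sigma^2\eta}$, and Theorem 4 applies.

For the upper bound, take $\ln\theta=(1-\xi)\sigma^2\chi/\ln\chi$ and $y=b=\ln(1+2\gamma\eta_\theta)$. Then $y\eta_\theta\sim(1-\xi)\chi$, so (5) holds. Corollary 8 gives the bound $2m(0)(1+\gamma\eta_\theta)^2/m(\theta)$. Take logarithms and let $\xi\to0$. ∎

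## 6 Conclusion

When paused jobs may retain their state, the single-server inference queue has an explicit critical memory capacity in heavy traffic. It equals the mean workload times $\eta^*\ln(1+\gamma\eta^*)$ and does not depend on the slowdown factor $\beta$. For power-law sizes with $\alpha>2$ and linear footprints, crossing it moves the optimal mean response time from the order of FCFS to the order of SRPT.

Several questions remain open. The exact limit below the threshold is proved only under the condition in Theorem 9(c). Above the threshold we obtain the optimal order for regularly varying sizes, but not the optimal constant. At the threshold itself we show only that $T^*=o(\tau)$. Fixed loads, infinite-variance sizes and batched servers are not covered.

## References

[1] J. Ni and V. Tripathi. Queuing for inference: Dynamic memory footprints and costly preemption. arXiv:2610.33923, 2026.

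[2] W. Kwon et al. Efficient memory management for large language model serving with PagedAttention. SOSP, 2023.

[3] B. Wu et al. Fast distributed inference serving for large language models. arXiv:2305.05920, 2023.

[4] F. Corbató, M. Merwin-Daggett and R. Daley. An experimental time-sharing system. AFIPS Spring Joint Computer Conference, 1962.

[5] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.

[6] M. Lin, A. Wierman and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation*, 2011.

[7] Z. Scully, I. Grosof and M. Harchol-Balter. Optimal multiserver scheduling with unknown job sizes in heavy traffic. arXiv:2003.13232, 2020.

[8] Z. Scully. Open problem—M/G/1 scheduling with preemption delays. *Stochastic Systems* 9(3):311–312, 2019.

[9] C. Goerg. Evaluation of the optimal SRPT strategy with overhead. *IEEE Transactions on Communications*, 1986.

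[10] Z. Scully and M. Harchol-Balter. How to schedule near-optimally under real-world constraints. arXiv:2110.11579, 2021.

[11] S. Ramakrishna, E. Peng and Z. Scully. Priority scheduling in the M/G/1 with preemption overhead. arXiv:2605.01522, 2026.

[12] J. M. Harrison. *Brownian Motion and Stochastic Flow Systems*. Wiley, 1985.

[13] J. M. Harrison and M. Taksar. Instantaneous control of Brownian motion. *Mathematics of Operations Research*, 1983.

[14] R. Atar and M. Shifrin. An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic. arXiv:1412.6775, 2014.

[15] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 2012.

[16] M. Mitzenmacher and R. Shahout. Queueing, predictions, and LLMs: Challenges and open problems. arXiv:2503.07545, 2025.

[17] R. Shahout et al. Don't stop me now: Embedding based scheduling for LLMs. ICLR, 2025.

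[18] C. Nie et al. A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints. 2026.

[19] Z. Li, S. Wang and N. Si. Asymptotic optimality of $c\mu$-rule for LLM inference scheduling under memory constraint. arXiv:2611.04807, 2026.

[20] Y. Feng, Z. Yang and Y. Zhang. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.

[21] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[22] N. Bingham, C. Goldie and J. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[23] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 1968.
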